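# Two Channels versus Three: Counting the Attractors of the Minority Game with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game with Errors, each strategy of an agent reads its own channel of signals, and the channels occasionally disagree. For two channels and two signals, Lee and Wong found only four attractors and attributed this to antipersistence. We ask how far the finiteness extends, in their model of a uniform population with $D\ge2$ signals. With two channels, suppose that $D\le4$ or that the agents choose their strategies with any positive amount of logit noise. The accessible attractors then correspond exactly to the lattice points of an explicit permutohedron. With three or more channels and zero or small noise, infinitely many attractors are accessible for every $D$, even if errors occur only after the system has settled. For $D=2$, the attractors we construct are perfectly antipersistent, so antipersistence alone does not limit their number. The noiseless two-channel game with $D\ge5$ remains open, although we show that it escapes the permutohedron at $D=6$.

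## I. Introduction

The Minority Game [1] describes agents who profit by doing what most others do not. When the population is large compared with the number of signals, the agents overreact, and the winning decision for a signal tends to reverse from one occurrence to the next [2,3]. This is called *antipersistence*. In the error-free game with step payoffs it is well understood. For large populations the payoffs are bounded and the states are finite in number [4], and for a complete population the reversal on every second occurrence is exact [5].

Lee and Wong [6] fed the two strategies of each agent from two nearly identical channels. Each mismatch between the channels moves the system to another attractor. With two signals they found that only four attractors occur, and they proposed antipersistence as a general mechanism that keeps the number finite. They also suggested studying more channels. We know of no later work that tests the finiteness beyond their example.

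In this paper we show that the number of channels is decisive. The two-channel game is a form of chip-firing on the line [7,8]. This explains the number four and gives the exact set of attractors when $D\le4$ or the choices are noisy. With a third channel and little or no noise, errors can drive the system through an endless sequence of attractors.

## II. The Minority Game with Errors

There are $s\ge2$ channels, each carrying one of the signals $0,\dots,D-1$, where $D\ge2$. Decisions are denoted by $\pm1$. An agent holds strategies $\xi_1,\dots,\xi_s\in\{\pm1\}^D$, and $\xi_a$ reads channel $a$.

We use the payoff space of [6,9]. Let $k_{a\mu}$ be the number of wins minus losses of decision $+1$ over the steps in which channel $a$ carried $\mu$. Initially $k=0$. The cumulative payoff of $\xi_a$ is $\Omega_a=\xi_a\cdot k_a$.

An agent uses $\xi_a$ with probability $\pi_a\propto e^{\beta\Omega_a}$, where $0<\beta\le\infty$ [10]. The noiseless game of [6] is $\beta=\infty$, where agents split evenly among their best strategies. As in the analysis of [6], all strategy combinations are equally populated, and $\mathbb E$ denotes the average over them. If the channels carry $\mu_1,\dots,\mu_s$, the mean decision is

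$$A=\sum_{a=1}^s g_{a\mu_a},\qquad g_{a\mu}=\mathbb E[\pi_a\xi_{a\mu}].\tag{1}$$

Every $k_{a\mu_a}$ then changes by $-\operatorname{sgn}A$. If $A=0$, a fair coin chooses the common sign. Finite random populations are treated in Section VII.

A step is *matched* if all channels agree, and is an *error* otherwise. Matched steps preserve the *displacement* $(k_1-k_a)_{a\ge2}$. An *attractor* is a closed communicating class of the game with uniformly random matched signals.

An attractor is *accessible* if some finite sequence of signals leads to it from $k=0$ with positive probability. It is *slowly accessible* if this can be done with every error occurring while the system is in an attractor. The second notion describes the widely spaced errors of [6].

## III. Main Results

We address two questions.

1. What determines the number of attractors for two channels?
2. Does this number remain finite when channels are added?

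For two channels the displacement is $d=k_1-k_2$, an integer vector with zero sum. Put

$$c=(D,\dots,2,1,-1,-2,\dots,-D),\qquad \rho=(c_1+c_2,\ c_3+c_4,\ \dots,\ c_{2D-1}+c_{2D}).$$

Let $P_D$ be the convex hull of the permutations of $\rho$.

**Theorem 1.** *Let $s=2$, and assume that $\beta<\infty$ or $D\le4$. Each displacement $d$ carries exactly one attractor. This attractor is accessible if and only if $d\in P_D$, and it is then slowly accessible. The number $n_D$ of accessible attractors satisfies $n_2=7$, $n_3=91$, $n_4=2075$, and*

$$(4-2/D)^{D-1}D^{D-2}\le n_D\le(4+6/D)^{D-1}D^{D-2}.\tag{2}$$

For $D=2$ the displacements are $(i,-i)$ with $|i|\le3$. Up to exchange of the two signals, these are the four attractors of [6].

**Theorem 2.** *For each $s\ge3$ there is a finite $\beta_0(s)$ such that, for all $D\ge2$ and $\beta_0(s)\le\beta\le\infty$, infinitely many attractors are slowly accessible. For $D=2$, infinitely many of these have four states, and on them the winning decision for each signal alternates strictly.*

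Thus, for small positive noise and any $D\ge2$, the number of accessible attractors is finite if and only if $s=2$. The same holds without noise when $D\le4$.

## IV. Phase Space Analysis

We first determine the sign of $A$ in the situations needed below.

### A. The restoring force

**Lemma 1.** *(a) We have $k_{a\mu}g_{a\mu}\ge0$, and $g_{a\mu}=0$ if $k_{a\mu}=0$.*

*(b) Let $C=2\max_{a,b}\|k_a-k_b\|_1$. If $|k_{1\mu}|>C$, the matched signal $\mu$ gives $Ak_{1\mu}>0$.*

*Proof.* For (a), pair the agents that differ only in $\xi_{a\mu}$, and use that $\pi_a$ is nondecreasing in $\Omega_a$.

In (b), all $k_{a\mu}$ have the same sign and exceed $C/2$ in absolute value. It therefore suffices to find one nonzero $g_{a\mu}$. For finite $\beta$, strict monotonicity of $\pi_a$ gives this. For $\beta=\infty$, take $a$ with the largest $\|k_a\|_1$, and an agent holding an optimal strategy on every channel. This agent has $\pi_a>0$. Reversing $\xi_{a\mu}$ lowers $\Omega_a$ by more than $C$ and makes $\pi_a=0$. ∎

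Matched steps therefore drive the system into the finite box $|k_{1\mu}|\le C+1$, which they cannot leave. Each displacement carries finitely many attractors, and one of them can be reached from any state with that displacement. Hence *finitely many attractors are accessible if and only if finitely many displacements are.*

### B. Two channels

Regard the entries of $h=(k_1,-k_2)$ as the positions of $2D$ chips on the line. Their sum is zero. We write $h(S)$ for the sum over a set $S$ of chips.

A pair of signals selects a chip $u$ of channel 1 and a chip $v$ of channel 2. With $\sigma=(\xi_1,\xi_2)$ we have $\Omega_1-\Omega_2=\sigma\cdot h$. Hence $\pi_1-\pi_2=\phi(\sigma\cdot h)$, where $\phi(x)=\tanh(\beta x/2)$, or $\phi=\operatorname{sgn}$ if $\beta=\infty$. Averaging over $\sigma_u$ and $\sigma_v$ in (1) gives

$$A=\tfrac14\,\mathbb E\big[\phi(R+\delta)-\phi(R-\delta)\big],\qquad \delta=h_u-h_v,\quad R=\sum_{x\ne u,v}\sigma_xh_x.\tag{3}$$

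For $D=2$ and $\beta=\infty$, this gives the values $1/2$, $3/8$, $1/4$ and $1/8$ tabulated in [6].

By (3), $A\delta\ge0$, and $A=0$ if $\delta=0$. If $\delta\ne0$, then $A$ vanishes exactly when $\beta=\infty$ and every value of $R$ has $|R|>|\delta|$. These values are $R=2h(S)+h_u+h_v$, where $S$ runs over the sets of other chips. We obtain the following rule.

**Lemma 2.** *Let $u,v$ be chips of different channels. The move $h\to h+e_u-e_v$ is possible in exactly two cases:*

- *a **regular** move, with $h_u\le h_v$;*
- *a **blind** move, with $\beta=\infty$, $h_u>h_v$, and $-h(S)\notin[h_v,h_u]$ for every set $S$ of other chips, including the empty set.*

In a regular move, two separated chips step toward each other, or two coincident chips step apart. The latter is the chip-firing move of [7].

### C. Two active signals

Now let $s\ge3$. Suppose that only the signals 0 and 1 are used, and that $k_{a\mu}=0$ for $\mu\ge2$. We write the state as $(m;z_1,\dots,z_s)$, where

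$$m=k_{a0}+k_{a1},\qquad z_a=k_{a0}-k_{a1}.$$

The number $m$ does not depend on $a$, and all these coordinates have the same parity. On channel $a$, the strategies $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$ have payoffs $m$, $-m$, $z_a$ and $-z_a$.

Let $f_0$ be the fraction of agents using $(+,+)$ minus the fraction using $(-,-)$. For $a\ge1$, let $f_a$ be the fraction using $(+,-)$ on channel $a$ minus the fraction using $(-,+)$ there. Each component of $f=(f_0;f_1,\dots,f_s)$ is odd in its own coordinate and even in the others. Pairing $\xi_a$ with $-\xi_a$ shows that each component is zero or has the sign of its coordinate.

A step adds some $\Delta\in\{\pm1\}^{s+1}$ to the state. Given $\Delta$, feed channel $a$ the signal 0 if $\Delta_a=\Delta_0$, and the signal 1 otherwise. Then $A=\Delta_0\,f\cdot\Delta$. The step $\Delta$ therefore has positive probability if $f\cdot\Delta\le0$. It is certain if $f\cdot\Delta<0$, and we then call it *forced*. It is matched exactly when $\Delta_1=\dots=\Delta_s$.

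Put $r=s-1$ and $j=\lceil r/2\rceil$.

**Lemma 3.** *Let $\beta=\infty$.*

*(i) We have $|f_1|\le1/4$, with equality if $|z_1|$ exceeds $|m|$ and every other $|z_a|$.*

*(ii) Let $J\subseteq\{2,\dots,s\}$ have at least two elements. Suppose each $|z_a|$ with $a\in J$ exceeds $|m|$ and every $|z_b|$ with $b\notin J\cup\{1\}$. Then $\sum_{a\in J}|f_a|\ge5/16$.*

*(iii) Let $|m|=|z_2|=\dots=|z_s|=1$. A step to $m=0$ is forced if it lowers $|z_1|$, or if it raises at most $j$ of $|z_2|,\dots,|z_s|$.*

*Proof.* (i) A given strategy on channel 1 is held by a quarter of the agents. Under the stated condition, the strategy with payoff $|z_1|$ is always used and its opposite is never used.

(ii) Suppose an agent lacks the strategy with payoff $|z_1|$ on channel 1, but holds the one with payoff $|z_a|$ for some $a\in J$. This agent contributes $+1$ to the sum, and such agents have mass at least $\frac34\cdot\frac7{16}$. A negative contribution requires the payoff $-|z_b|$ on every channel $b$, which has mass $4^{-s}\le1/64$. The sum is thus at least $20/64$.

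(iii) If $|z_1|=1$, symmetry gives $|f_a|=\gamma>0$ for all $a\ge1$, and $|f_0|=s\gamma$. A step to $m=0$ is then forced whenever it lowers some $|z_a|$. This covers both cases, since $j<r$.

Let $|z_1|\ge3$. Then $|f_1|=1/4$, the other $|f_a|$ have a common value $\gamma$, and $|f_0|=r\gamma+\gamma_1$, where $\gamma_1$ comes from channel 1. With $B$ binomial of parameters $(r,1/2)$,

$$\gamma_1=\frac14\Big(\mathbb E\frac1{1+B}-\frac{2^{-r}}{r+1}\Big)=\frac{1-2^{-r}}{2(r+1)}.$$

The mass of agents with best payoff $1$, minus that with best payoff $-1$, is

$$2r\gamma+\gamma_1=\theta:=\tfrac34-2^{-r}.$$

If the step lowers $|z_1|$, then $f\cdot\Delta\le-\gamma_1-1/4<0$. If it raises at most $j$ of the others, then

$$f\cdot\Delta\le\tfrac14-\gamma_1-(1-j/r)(\theta-\gamma_1).$$

The right side is $-1/16$ for $r=2$ and $-1/32$ for $r=3$. For $r\ge4$ it is at most $\frac14-\frac25\cdot\frac{11}{16}<0$. ∎

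## V. Payoff Space Analysis: Two Channels

In this section we prove Theorem 1. For zero-sum vectors, write $x\prec y$ if, for every $i$, any $i$ entries of $x$ sum to at most the sum of the $i$ largest entries of $y$.

We use two classical facts [11]. By Rado's theorem, $x\prec y$ if and only if $x$ lies in the convex hull of the permutations of $y$. By Muirhead's lemma, if $x\prec y$ are integer vectors, then a permutation of $x$ can be obtained from $y$ by unit transfers from larger to smaller entries.

### A. The attractors

The two chips of signal $\mu$ have sum $d_\mu$ and difference $w_\mu=k_{1\mu}+k_{2\mu}$, with $w_\mu\equiv d_\mu\pmod 2$. A matched regular move sends $w_\mu\ne0$ to $w_\mu-2\operatorname{sgn}w_\mu$, and sends $0$ to $\pm2$. For fixed $d$, the box

$$|w_\mu|\le2\quad\text{for all }\mu\tag{4}$$

can therefore be reached from every state, and its states communicate.

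No matched move in the box is blind. Indeed, every sum $\sum_{\nu\ne\mu}\pm w_\nu$ is a value of $R$ in (3). Choosing the signs greedily gives $|R|\le2$. Since $\sum_\nu d_\nu=0$, we also have $R\equiv w_\mu\pmod2$. Hence $|R|\le|w_\mu|$ whenever $w_\mu\ne0$.

Thus (4) is the unique attractor with displacement $d$, for all $D$ and $\beta$.

### B. Confinement

For pure firing moves, confinement to a permutohedron is known [8, Proposition 4.10 and Lemma 4.12]. We follow that idea. The additional difficulty lies in the blind moves.

**Lemma 4.** *Regular moves preserve the relation $h\prec c$. If $D\le4$, so do blind moves.*

*Proof.* Suppose $h\prec c$ but $h+e_u-e_v\not\prec c$. Then some set $T$ of $i$ chips contains $u$, omits $v$, and has $h(T)=c_1+\dots+c_i$. Removing one chip from $T$, or adding one, shows that the chips of $T$ lie at or above $c_i$ and the others at or below $c_{i+1}$. Thus $h_u>h_v$, and the move is not regular.

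Suppose it is blind and $D\le4$. The interval $I=[h_v,h_u]$ does not contain 0. Replacing $(h,u,v,T)$ by $(-h,v,u,T^c)$ if necessary, we may assume $1\le h_v<h_u\le D$. All chips of $T$ are then positive.

Call the absolute values of the negative positions *depths*. They sum to at least $h(T)+h_v$. None exceeds $D$, and at most one equals $D$. By blindness, no sum of depths lies in $I$.

If all depths were at most 2, their partial sums would meet $I$. So some depth is at least $3\ge h_v$, and it must exceed $h_u$. Hence $h_u<D$. This gives $i\ge2$, so the depths sum to at least $2D$. Two cases remain.

- If $h_u=D-1$, every depth other than $D$ is below $h_v\le2$. There are then at least $D$ depths equal to 1, and their partial sums meet $I$.
- Otherwise $D=4$, $h_u=2$, $h_v=1$ and $i=3$. The chips of $T$ lie at $4,3,2$. The depths belong to $\{3,4\}$ and sum to at least 10, so two of them equal 3. The chips at $4,-3,-3$ give $-h(S)=2\in I$.

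Both cases contradict blindness. ∎

Since $0\prec c$, every accessible state has $h\prec c$ under the hypothesis of Theorem 1. A sum of $i$ entries of $d$ is a sum of $2i$ chip positions. Therefore $d\prec\rho$, that is, $d\in P_D$.

### C. Filling the permutohedron

In the attractor (4), the two chips of signal $\mu$ can be placed, in either order, at

$$d_\mu^-=\lceil d_\mu/2\rceil-1,\qquad d_\mu^+=\lfloor d_\mu/2\rfloor+1.$$

If $\mu\ne\nu$ and $d_\mu^-\le d_\nu^+$, a regular error changes $d$ to $d+e_\mu-e_\nu$. Matched regular moves then lead to the new attractor. Let $\mathcal R$ be the set of displacements reached from 0 by these transitions. It is invariant under permutations, and it is finite by Lemma 4.

Choose $d\in\mathcal R$ with the largest $\sum_\mu d_\mu^2$. A transition with $d_\mu\ge d_\nu$ would increase this sum, so $d_\mu^->d_\nu^+$ for every such pair. The $2D$ positions $d_\mu^\pm$ are thus distinct, and the two positions of each signal are consecutive in their ordering.

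By Lemma 4 these positions lie in $[-D,D]$. Their sum is zero, so the one omitted integer is 0. They are therefore the entries of $c$, and $d$ is a permutation of $\rho$.

A transition is always available when $d_\mu<d_\nu$. Muirhead's lemma now shows that $\mathcal R$ contains every lattice point of $P_D$. This part of the proof holds for all $D$ and $\beta$.

For $D=2$, the last attractor of [6] has its chips at $2,1,-1,-2$. This is the configuration at which the firing of four chips from the origin stops.

### D. Counting

For $D=2$ and $D=3$, the conditions on the zero-sum vector $d$ are $|d_\mu|\le3$ and $|d_\mu|\le5$. They give 7 and 91 points.

For $D=4$, the conditions are $|d_\mu|\le7$ and $d_\mu+d_\nu\le10$ for $\mu\ne\nu$. The first gives $\sum_{|p|\le14}(15-|p|)^2=2255$ points. Each of the six pair conditions removes $16+9+4+1=30$ of them. No point violates two, since two distinct pair sums add to at most 14. Hence $n_4=2075$.

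For (2), let $Z$ be the zero-sum polytope in which any $i$ coordinates sum to at most $i(D-i)/2$. This is the standard permutohedron, whose volume is $D^{D-2}$ in units of the lattice cell [12]. The $i$ largest entries of $\rho$ sum to $2i(D-i)+\min(i,D-i)$, so

$$4Z\subseteq P_D\subseteq(4+4/D)Z.$$

In the Voronoi cell of the zero-sum lattice, any two coordinates differ by at most 1. Any $i$ of them therefore sum to at most $i(D-i)/D$, so the cell lies in $(2/D)Z$. Since $Z=-Z$, the cells centred at the lattice points of $P_D$ cover $(4-2/D)Z$ and lie in $(4+6/D)Z$. Comparing volumes completes the proof of Theorem 1. ∎

The hypothesis of Theorem 1 cannot simply be dropped. Let $D=6$ and $\beta=\infty$. The accessible displacement $(11,7,0,-6,-6,-6)$ has an attractor state with chip pairs

$$(6,5),\ (4,3),\ (0,0),\ (-3,-3),\ (-3,-3),\ (-3,-3).$$

We may place the chips at 5 and 4 in different channels. All other positions are multiples of 3, so a blind move can separate these two. The first entry of $d$ becomes 12, and $d$ leaves $P_6$.

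## VI. Payoff Space Analysis: Three or More Channels

We now prove Theorem 2, beginning with $D=2$ and $\beta=\infty$. Put $G=f_1+\dots+f_s$ and $\mathbf 1=(1,\dots,1)$. For a vector $z$ with odd entries, define

$$Q(z)=\{(1;z),\ (-1;z),\ (0;z+\mathbf1),\ (0;z-\mathbf1)\}.$$

We call the last two states the *top* and the *bottom*. The set $Q(z)$ is an attractor under the following condition.

> (S) Both matched steps from $(1;z)$ to $m=0$ are forced, $G>0$ at the top, and $G<0$ at the bottom.

In the coordinates $(k_{10},k_{11})$, the set $Q(z)$ is a unit square. Each matched signal moves its own coordinate to the opposite side, so the winning decision for that signal alternates strictly.

### A. The ladder

For $n\ge1$, let

$$z^{(n)}=(2n-1,-1,\dots,-1).$$

The three parts of (S) follow from Lemma 3(iii), (i) and (ii), respectively. These squares are therefore attractors, and their displacements are distinct. It remains to connect them by errors.

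At zero displacement, Lemma 1(a) allows every state to return to $k=0$. The state $(1;\mathbf 1)$ thus lies in the initial attractor. By Lemma 3(iii), an error forces it to $(0;2,0,\dots,0)$, the top of $Q(z^{(1)})$.

*The case $s\ge4$.* Here $j\ge2$. Let

$$y^{(n)}=(2n+1,\underbrace{-1,\dots,-1}_{j},\underbrace{1,\dots,1}_{r-j}).$$

Condition (S) again follows from Lemma 3. Part (iii) applies because $r-j\le j$, part (i) applies at the top, and part (ii) applies at the bottom with $J=\{2,\dots,j+1\}$. By part (iii), the two errors

$$(1;z^{(n)})\to(0;y^{(n)}-\mathbf1),\qquad (1;y^{(n)})\to(0;z^{(n+1)}+\mathbf1)$$

are forced. Indeed, they raise $j$ and none of $|z_2|,\dots,|z_s|$, respectively. They lead from $Q(z^{(n)})$ through $Q(y^{(n)})$ to $Q(z^{(n+1)})$.

*The case $s=3$.* At $(1;1,-1,-1)$, feed each channel the signal whose count is zero. Then $A=0$, and with probability $1/2$ the system moves to $(0;2,-2,-2)$, the bottom of $Q(z^{(2)})$.

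For $n\ge2$, put $y^{(n)}=(2n-1,-3,-1)$. Counting the 64 strategy combinations gives Table I.

| State | $64f$ |
|---|---|
| $(0;2n,-2,0)$, $n\ge2$ | $(0;16,-12,0)$ |
| $(1;3,-3,-1)$ | $(16;14,-14,-4)$ |
| $(1;2n-1,-3,-1)$, $n\ge3$ | $(16;16,-12,-4)$ |

*Table I. Values of $f$ for three channels. In the last two rows, the channels contribute 6, 6 and 4 to $64f_0$.*

The table verifies (S) at $(1;y^{(n)})$ and at the top. Lemma 3(ii) verifies it at the bottom. Now consider the errors

$$(1;2n-1,-1,-1)\to(0;2n,-2,0),\qquad (1;2n-1,-3,-1)\to(0;2n,-2,-2).$$

The first is forced by Lemma 3(iii) and ends at the top of $Q(y^{(n)})$. The second has $64f\cdot\Delta=-12$ or $-8$ and ends at the bottom of $Q(z^{(n+1)})$.

In both cases every $Q(z^{(n)})$ is slowly accessible. For three channels, the climb from $Q(z^{(2)})$ onward uses only errors on a single channel, alternately the second and the third.

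### B. More signals

Let $D>2$, and let $Q(z)$ be one of the squares above. We show that matched steps can reach $Q(z)$ from every state with the same displacement. It then lies in an attractor of the $D$-signal game, and the same ladder applies.

For $\mu\ge2$, the counts $k_{a\mu}$ do not depend on $a$, and Lemma 1(a) allows them to be brought to zero. The state now has the form $(m;z+t\mathbf1)$. A matched step can always reduce a nonzero $|m|$, since the change of $t$ may be chosen against the sign of $G$. We may therefore assume that $m=0$ and $t$ is odd.

For $|m|\le1$ and $t\le-2$, all coordinates $z_a+t$ with $a\ge2$ are negative, and Lemma 3(i),(ii) give $G<0$. For $|m|\le1$ and $t\ge2$ we have $G\ge0$. Indeed, all $z_a+t$ are then nonnegative, except at the three-channel vector $(2n+1,-1,1)$, where $f_2+f_3=0$.

Hence $t$ can be moved to $\pm1$ while $m$ alternates between 0 and 1. This reaches $Q(z)$.

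### C. Small noise

Payoffs are integers, so the probabilities $\pi_a$ converge uniformly in the state as $\beta\to\infty$. At $\beta=\infty$, each $f\cdot\Delta$ is an integer multiple of $1/(4^ss!)$. All forced steps therefore remain forced for $\beta\ge\beta_0(s)$. The other steps used above rely only on signs and symmetries that hold for every $\beta$. This completes the proof of Theorem 2. ∎

## VII. Random Errors and Finite Populations

The ladder uses particular sequences of signals, but random errors also produce unbounded displacements.

**Corollary 1.** *Assume the hypotheses of Theorem 2, with signals independent and identically distributed in time. Let channel 1 be uniform, and let an error occur with probability $\varepsilon\in(0,1/2)$ independently of its signal. If every combination of signals has positive probability, the displacement is almost surely unbounded.*

*Proof.* First, $k=0$ can be reached from every state. Let $m=\sum_\mu k_{a\mu}$, which is the same for all $a$. If $m>0$, feed every channel a signal with positive count. By Lemma 1(a), all the norms $\|k_a\|_1$ can then decrease. The case $m<0$ is symmetric. If $m=0$, make the same decreasing step, with arbitrary signals on the channels where $k_a=0$, and follow it by the step for $m<0$. Every nonzero norm falls by 2, and the others return to zero.

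Now fix a finite set $K$ of displacements. By Lemma 1(b) and $\varepsilon<1/2$, the expected increment of $\sum_\mu k_{1\mu}^2$ is at most $-1$ at all but finitely many states with displacement in $K$. While the displacement stays in $K$, the system therefore keeps returning to these exceptional states. From each of them it can reach $k=0$ and climb the ladder out of $K$ with positive probability. So it leaves $K$ almost surely. ∎

The contrast between two and three channels also survives when the population is sampled.

**Corollary 2.** *Fix $D$ and $s$. Draw an odd number $N$ of noiseless agents independently, each with uniformly random strategies and a uniformly random fixed order for breaking ties. With probability tending to one as $N\to\infty$, the number of accessible attractors is finite if $s=2$ and $D\le4$, and infinite if $s\ge3$.*

*Proof.* There are finitely many types of agent, so the sampled mean decision converges in probability to (1), uniformly over states and signals. Nonzero values of (1) have absolute value at least $1/(2^{Ds}s!)$. With probability tending to one, the sample therefore follows the sign of $A$ whenever $A\ne0$. Lemma 1(b) and Lemma 4 then apply, which proves the finite case.

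Let $s\ge3$ and use only the signals 0 and 1. After one step, $|m|=|z_a|=1$ for all $a$. Whether a step is forced depends only on the absolute values of the coordinates before and after it, so we may follow the ladder in absolute values.

For $s\ge4$, all remaining steps are forced. For $s=3$, we bypass the one coin toss. Lemma 3(iii) forces $(1;1,1,1)\to(0;2,2,0)$. Next choose signals that move $|z_1|$ and $|z_2|$ in opposite directions. Either outcome gives $(1;3,1,1)$, up to an exchange of channels, and all later steps are forced. In both cases the displacement grows without bound. ∎

## VIII. Conclusion

The four attractors of Lee and Wong come from a special structure of the two-channel game. Its regular moves compare just two counts, and they confine the system to the permutohedron of chip-firing. When $D\le4$ or the choices are noisy, this determines all accessible attractors, whose number has order $4^DD^{D-2}$.

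With three or more channels and little or no noise, the restoring force on one coordinate can carry others outward in the same step. Errors accumulate these gains, even though for $D=2$ the response on each square of the ladder is perfectly antipersistent.

We have not decided whether the noiseless two-channel game has finitely many accessible attractors for $D\ge5$. By Lemma 2, this is a question about gaps in the subset sums of the chip positions.
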